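\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}

\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\fin}{\text{f}}
\newcommand{\hcs}{\text{HCS}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Optimal cooling of a rough granular gas: beyond bang-bang control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the fastest connection between two steady states of a uniformly
heated gas of rough hard spheres, described by its translational and rotational
temperatures. There are two variables and the driving enters linearly, so a rule
proposed for driven non-equilibrium systems predicts an optimal protocol with two
bangs. For unbounded driving, we prove that this prediction is right for heating
and find exactly when it is wrong for cooling. When it is wrong, the unique optimal
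protocol has a stage of intermediate driving, which holds the ratio of the rotational
to the translational temperature at three times its steady value. The gain can be
arbitrarily large. As the tangential restitution coefficient $\beta$ tends to $-1$
at fixed inelasticity, the best cooling protocol with any fixed number of bangs is
slower than the optimal one by a factor of order $(1+\beta)^{-3/2}$. Finally, we
remove the two-temperature approximation in a joint limit of nearly elastic and
nearly smooth grains. In this limit, and among protocols with bounded energy input,
our minimum cooling time is asymptotically exact for the homogeneous Boltzmann
equation.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A suitable time-dependent driving can take a system from one stationary state to
another in a finite time, whereas relaxation at constant driving only approaches the
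target asymptotically~\cite{martinez,review}. How short the connection can be
depends on the constraints on the driving. For a stochastic thermostat, the basic
constraint is that noise can inject energy but cannot remove it.

Prados~\cite{prados} studied this problem for a granular gas of smooth hard spheres,
described by its temperature and excess kurtosis. His protocols have two steps, or
bangs: one with the largest available driving and one with no driving. He also argued
for a general rule: if $n$ variables obey equations that are linear in a constrained
control, the fastest connection should be bang-bang, with $n$ bangs. The rule has
been confirmed for the linearised granular equations~\cite{ruizpino} and for
harmonically confined Brownian particles~\cite{patron}, and it has been invoked in
the design of experiments~\cite{ibanez}. Intermediate values of the driving have also
been excluded in a related non-linear problem, that of extremising the kurtosis of
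smooth grains~\cite{rios}.

Linearity in the control does not by itself imply the rule. The coefficient of the
control in Pontryagin's Hamiltonian may vanish over a whole time interval, which is
then called a singular arc~\cite{boscain}. Such arcs are optimal for a dissipative
spin, where a fast variable is held at the value that makes a slow one move most
rapidly~\cite{lapert}. A similar compromise underlies optimal annealing
schedules~\cite{hoffmann}. It is therefore natural to ask whether a singular arc can
be optimal in a heated granular gas, and how much time it can save.

Here we answer both questions for rough spheres. At the simplest level, their state
is given by a translational and a rotational
temperature~\cite{huthmann,luding,vegareyes}, a description that has been used to
predict a large Mpemba effect~\cite{torrente}. The thermostat and the number of
variables are the same as in Ref.~\cite{prados}. We solve the minimum-time problem
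for these non-linear equations, for all parameters and all targets, and show that the
optimal cooling protocol has a singular arc in an explicit open range of them. We then
bound from below the duration of every bang-bang protocol. The bound shows that no
fixed number of bangs comes within a fixed factor of the optimum for all materials.
Lastly, we prove that the phenomenon is present in the Boltzmann equation itself, in a
limit of weak dissipation.

The plan of the paper is the following. Section~\ref{sec:model} presents the model,
and Sec.~\ref{sec:control} formulates the control problem. The optimal protocols are
derived in Sec.~\ref{sec:optimal} and compared with bang-bang protocols in
Sec.~\ref{sec:bangs}. Section~\ref{sec:kinetic} deals with the Boltzmann equation.
The results are discussed in Sec.~\ref{sec:discussion}, and the kinetic estimates are
proved in the Appendices.

\section{Evolution equations}\label{sec:model}

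We consider a homogeneous dilute gas of three-dimensional spheres of unit mass,
diameter $\sigma$ and moment of inertia $\kappa\sigma^2/4$, with $0<\kappa\le2/3$.
The normal and tangential restitution coefficients are $0\le\alpha<1$ and
$-1<\beta\le1$; smooth spheres correspond to $\beta\to-1$. We define
\begin{equation}\label{eq:params}
 \eps=\frac{1+\beta}{2(1+\kappa)},\qquad
 A=\frac{1-\alpha^2}{4}+\kappa\eps(1-\kappa\eps),\qquad
 \lambda=\frac{\eps(1-\eps)}{A},\qquad
 b=\frac{\kappa^2\eps^3}{(1-\eps)A}.
\end{equation}
Note that $b<1$, because $(1-\kappa\eps)(1-\eps)-\kappa\eps^2=(1-\beta)/2\ge0$.

A grain has velocity $\bm v$ and angular velocity $\bm\omega$. It is convenient to use
the scaled spin $\bm z=\sigma\bm\omega/(2\mu)$, with $\mu^2=\eps/(1-\eps)$. For a
colliding pair, let $\bm u=\bm v-\bm v_*$ and $\bm Z=\bm z+\bm z_*$, and let $\bm n$ be
the unit vector along the line of centres, with $\bm n\cdot\bm u>0$. The standard
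collision rule~\cite{luding,vegareyes} becomes
\begin{subequations}\label{eq:collision}
\begin{align}
 \bm v'&=\bm v-\frac{1+\alpha}{2}(\bm n\cdot\bm u)\bm n
          -\kappa\eps\,(\bm u_\perp-\mu\,\bm n\times\bm Z),\\
 \bm z'&=\bm z-\eps\bm Z_\perp-\sqrt{\eps(1-\eps)}\;\bm n\times\bm u,
\end{align}
\end{subequations}
where $\perp$ denotes the component orthogonal to $\bm n$. The partner receives the
opposite velocity increment and the same spin increment.

The grains are also subject to a white-noise force of intensity $\chi(t)\ge0$. In
dimensionless form, the Boltzmann-Fokker-Planck equation for the one-particle
distribution $f(\bm v,\bm z,t)$ states that, for any observable $\varphi$,
\begin{equation}\label{eq:BFP}
 \frac{d}{dt}\mean{\varphi}=\frac{\chi}{2}\mean{\nabla_{\bm v}^2\varphi}
 +k\mean{u\;\overline{\varphi(\bm v',\bm z')-\varphi(\bm v,\bm z)}},
 \qquad k=\frac{3\sqrt\pi}{16A}.
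\end{equation}
Here $u=|\bm u|$, and brackets average over independent grains with distribution $f$.
The overbar averages over $\bm n$ with density $(\bm n\cdot\hat{\bm u})_+/\pi$, so that
\begin{equation}\label{eq:angular}
 \overline{\bm n}=\tfrac23\hat{\bm u},\qquad
 \overline{n_in_j}=\tfrac14(\delta_{ij}+\hat u_i\hat u_j).
\end{equation}
The value of $k$ fixes the unit of time.

The translational temperature is $T=\mean{v^2}/3$. The rotational temperature is
$\kappa\mu^2R$, where $R=\mean{z^2}/3$.
Equations~\eqref{eq:collision}--\eqref{eq:angular} give the exact balances
\begin{equation}\label{eq:exact}
 \dot T=\chi-U+bW,\qquad \dot R=\lambda(U-W),\qquad
 U=\frac{\sqrt\pi}{32}\mean{u^3},\qquad
 W=\frac{\sqrt\pi}{16}\mean{u\,\overline{Z_\perp^2}}.
\end{equation}
Let $M_T$ be the centred Maxwellian with variance $T$ per component. If
$f=M_T(\bm v)p(\bm z)$ with $p$ isotropic, then $U=T^{3/2}$ and $W=\sqrt T R$. This
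closure yields the two-temperature equations~\cite{huthmann,luding,vegareyes},
\begin{equation}\label{eq:evol}
 \dot T=\chi-\sqrt T\,(T-bR),\qquad \dot R=\lambda\sqrt T\,(T-R).
\end{equation}
Their steady states have $R=T$ and $\chi=(1-b)T^{3/2}$. In
Secs.~\ref{sec:control}--\ref{sec:bangs} we study Eq.~\eqref{eq:evol} for $\lambda>0$
and $0\le b<1$, with no further approximation.

\section{The control problem}\label{sec:control}

\subsection{Admissible protocols}

A protocol consists of an integrable function $\chi(t)\ge0$ and finitely many pulses.
A pulse of strength $w>0$ is an infinitely short and intense heating: it convolves $f$
with $M_w(\bm v)$, and thus raises $T$ by $w$ without changing $R$. Functions of time
are taken to be right-continuous.

The gas starts from the steady state $T=R=1$ at $t=0^-$. A protocol connects it to the
steady state of temperature $T_\fin$ in a time $t_\fin$ if
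\begin{equation}
 T(t_\fin)=R(t_\fin)=T_\fin .
\end{equation}
The constant driving $(1-b)T_\fin^{3/2}$ then keeps the gas stationary. We look for
the smallest $t_\fin$, which we denote by $t_*$.

\subsection{Motion in the phase plane}

We introduce the variables $\rho=2/\sqrt R$ and $x=R/T$. The initial and target points
are $(\rho,x)=(2,1)$ and $(\rho_\fin,1)$, with $\rho_\fin=2/\sqrt{T_\fin}$.
Equation~\eqref{eq:evol} becomes
\begin{equation}\label{eq:plane}
 \dot\rho=F(x),\qquad \dot x=\frac{2\sqrt x\,G(x)}{\rho}-\frac{x\chi}{T},
\end{equation}
with
\begin{equation}
 F(x)=\lambda\,\frac{x-1}{x^{3/2}},\qquad G(x)=1-bx-\lambda+\frac\lambda x .
\end{equation}
Pulses lower $x$ at fixed $\rho$; in particular, $x$ never jumps upwards.

Since $F'(x)=\lambda(3-x)/(2x^{5/2})$, the function $F$ increases up to $x=3$ and
decreases afterwards. The maximum has a simple origin. The spins are cooled only if
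$T<R$, but they are cooled by collisions, and these become rare when $T$ is too low.

The function $G$ is strictly decreasing, with $G(1)=1-b>0$. Its zero $x_\hcs>1$
corresponds to the homogeneous cooling state; we put $x_\hcs=\infty$ if there is no
zero. By Eq.~\eqref{eq:plane}, $x<x_\hcs$ at all times, and $x$ increases whenever
$\chi=0$. We will use the two relations
\begin{equation}\label{eq:two}
 \sqrt x\,F(x)<1-bx\quad(x<x_\hcs),\qquad\qquad
 \frac{d}{dt}\left(\rho\sqrt x\right)=1-bx\quad(\chi=0).
\end{equation}
The first is $G>0$. The second follows from Eq.~\eqref{eq:evol}, because
$\rho\sqrt x=2/\sqrt T$.

Now we define
\begin{equation}
 \Phi(x)=\int_1^x\frac{F(x')}{2\sqrt{x'}\,G(x')}\,dx',\qquad 0<x<x_\hcs .
\end{equation}
This function decreases strictly on $(0,1]$ and increases strictly on $[1,x_\hcs)$. It
diverges as $x\to0$, and also as $x\to x_\hcs$ if $x_\hcs$ is finite. Between pulses,
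\begin{equation}
 \frac{d}{dt}\left[\Phi(x)-\ln\rho\right]=-\Phi'(x)\,\frac{x\chi}{T}.
\end{equation}
Thus $\Phi(x)-\ln\rho$ is conserved in free cooling. Under any protocol, pulses
included, it cannot increase while $x>1$ and cannot decrease while $x<1$.

Let $\rho_m\le2$ be the minimum of $\rho$ over $[0,t_\fin]$. If $x(t)>1$, let $t_0$ be
the last earlier time with $x\le1$. As there are no upward jumps, $x(t_0)=1$, and so
$\Phi(x(t))-\ln\rho(t)\le-\ln\rho(t_0)$. If $x(t)<1$ and $x(t_\fin)=1$, the same
inequality holds with $t_0$ the first later time at which $x=1$. In either case,
\begin{equation}\label{eq:key}
 \Phi(x(t))\le\ln\frac{\rho(t)}{\rho_m}.
\end{equation}
This inequality limits the speed $\dot\rho=F(x)$, and it will give global optimality
directly.

\section{Optimal controls}\label{sec:optimal}

\subsection{Construction of the protocols}

For $T_\fin>1$, we apply a pulse that takes $x$ to the value below unity with
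$\Phi(x)=\ln(2/\rho_\fin)$. Free cooling then brings the gas to $(\rho_\fin,1)$.

For $T_\fin<1$, we begin with free cooling. The ratio $x$ reaches the value $3$ if and
only if $G(3)>0$, that is,
\begin{equation}\label{eq:criterion}
 3b+\tfrac23\lambda<1 .
\end{equation}
It does so at a time $t_J$, with $R=R_J\equiv e^{-2\Phi(3)}$ and $T=T_J\equiv R_J/3$.
From then on we hold $x=3$. According to Eqs.~\eqref{eq:evol} and \eqref{eq:plane},
this requires
\begin{equation}\label{eq:singular}
 \chi(t)=\left(1-3b-\tfrac23\lambda\right)T(t)^{3/2},\qquad
 T(t)=\left[T_J^{-1/2}+\tfrac13\lambda\,(t-t_J)\right]^{-2}.
\end{equation}
If Eq.~\eqref{eq:criterion} fails, we simply let the gas cool. In both cases we obtain
a reference trajectory $(\rho_*(t),x_*(t))$ along which $\rho_*$ increases strictly to
infinity. We follow it until $R=T_\fin$. At that moment $T<T_\fin$, and a pulse
completes the connection.

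\begin{theorem}\label{th:optimal}
Consider Eq.~\eqref{eq:evol} with $\lambda>0$, $0\le b<1$ and $T_\fin\ne1$. The
protocol just constructed is the unique fastest connection. It has two bangs unless
Eq.~\eqref{eq:criterion} holds and $T_\fin<R_J$. In that case it contains the singular
arc~\eqref{eq:singular}, and
\begin{equation}\label{eq:tstar}
 t_*=t_J+\frac{3\sqrt3}{\lambda}\left(T_\fin^{-1/2}-R_J^{-1/2}\right).
\end{equation}
For every $T_\fin<1$, the condition $R(t_\fin)=T_\fin$ alone implies $t_\fin\ge t_*$.
\end{theorem}

For uniform spheres, $\kappa=2/5$, Eq.~\eqref{eq:criterion} reads $\alpha^2<109/147$
at $\beta=0$, i.e. $\alpha\lesssim0.86$. At $\beta=-1/2$ it gives
$\alpha\lesssim0.93$. For any $\alpha<1$, it holds when $\beta$ is close enough to
$-1$.

The duration~\eqref{eq:tstar} follows from $F(3)=2\lambda/(3\sqrt3)$. We now prove
optimality and uniqueness.

\subsection{Cooling: $T_\fin<1$}

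For $q\ge1$, let
\begin{equation}\label{eq:Fplus}
 F_+(q)=\max\{F(x):\,1\le x<x_\hcs,\ \Phi(x)\le\ln q\},\qquad
 h_+(q)=\int_1^q\frac{dq'}{F_+(q')}.
\end{equation}
The maximiser is unique: it is $x=3$ if this value is allowed, and the solution of
$\Phi(x)=\ln q$ otherwise. This is precisely the value of $x_*$ when $\rho_*=2q$.
Therefore the reference trajectory reaches $\rho_*=2q$ at time $2h_+(q)$, and our
protocol lasts $2h_+(\rho_\fin/2)$.

Take any protocol with $R(t_\fin)=T_\fin$, and let $t_m$ be the last time at which
$\rho=\rho_m$. We have $\dot\rho\le F_+(\rho/\rho_m)$, by Eq.~\eqref{eq:key} if $x>1$
and because $F\le0$ if $x\le1$. Integration from $t_m$ to $t_\fin$ gives
\begin{equation}\label{eq:cool-bound}
 t_\fin\ge t_m+\rho_m\,h_+(\rho_\fin/\rho_m).
\end{equation}

It remains to show that preheating, which makes $\rho_m<2$, does not help. In the
free part of the reference trajectory, $1-bx_*$ is non-increasing in time. Hence
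Eq.~\eqref{eq:two} gives
\begin{equation}
 \rho_*\sqrt{x_*}>t\,(1-bx_*)\ge t\sqrt{x_*}\,F(x_*),
\end{equation}
that is, $\rho_*-t\dot\rho_*>0$. On the singular arc $\rho_*-t\dot\rho_*$ is constant,
so it stays positive. Thus $t/\rho_*(t)$ increases with $t$, which means that
$h_+(q)/q$ increases with $q$. Since $\rho_m\le2$, Eq.~\eqref{eq:cool-bound} yields
\begin{equation}
 t_\fin\ge t_m+2h_+(\rho_\fin/2).
\end{equation}
This proves optimality.

Equality requires $t_m=0$, hence $\rho_m=2$, and $\dot\rho=F_+(\rho/2)$ almost
everywhere. By the uniqueness of the maximiser in Eq.~\eqref{eq:Fplus}, the trajectory
is then the reference one for $t<t_\fin$. This determines $\chi(t)$ and the final
pulse.

\subsection{Heating: $T_\fin>1$}

Let $F_-(q)=|F(x)|$, where $x\le1$ solves $\Phi(x)=\ln q$, and let
$h_-(q)=\int_1^q dq'/F_-(q')$. Our protocol lasts $\rho_\fin h_-(2/\rho_\fin)$. The
number $h_-(q)$ is the duration of a free cooling with $x\le1$ that ends at
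$\rho=x=1$. Over it, the positive quantity $\rho\sqrt x$ grows at a rate of at least
$1-b$, by Eq.~\eqref{eq:two}. Therefore $h_-(q)<1/(1-b)$ for all $q$.

Take any connecting protocol, so that $\rho_m\le\rho_\fin<2$. Now let $t_m$ be the
first time at which $\rho=\rho_m$. Equation~\eqref{eq:key} implies
$-\dot\rho\le F_-(\rho/\rho_m)$, and Eq.~\eqref{eq:two} implies $\dot\rho<1-b$. We use
the first bound before $t_m$ and the second after it, and obtain
\begin{equation}
 t_\fin\ge\rho_m\,h_-(2/\rho_m)+\frac{\rho_\fin-\rho_m}{1-b}
 \ge\rho_\fin\,h_-(2/\rho_\fin).
\end{equation}
The last step uses $h_-(2/\rho_m)\ge h_-(2/\rho_\fin)$ and
$1/(1-b)>h_-(2/\rho_\fin)$. Equality requires $\rho_m=\rho_\fin$, $t_m=t_\fin$, and
$-\dot\rho=F_-(\rho/\rho_\fin)$ almost everywhere. As $F$ is one-to-one on $(0,1]$,
this fixes the trajectory. Theorem~\ref{th:optimal} is proved.

\section{Connection time for bang-bang controls}\label{sec:bangs}

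A protocol has $N$ bangs if it consists of $N$ time windows, in each of which either
$\chi=0$ or $\chi=\chi_{\max}$. For $\chi_{\max}=\infty$ the heating windows are
pulses. In that case, we write $t_N$ for the infimum of the connection time over
protocols with at most $N$ bangs.

The case $b=0$ shows how much is at stake. Free cooling gives $T=(1+t/2)^{-2}$ and, for
$\lambda\neq1$, $R=(T^\lambda-\lambda T)/(1-\lambda)$. For $\lambda<3/2$, this leads to
$T_J=(3-2\lambda)^{-1/(1-\lambda)}$. With $\lambda=0.1$ and $T_\fin=1/4$, the optimal
time is $t_*\simeq52$, whereas free cooling followed by a pulse takes about
$3.5\times10^3$. The next result shows that a few more bangs cannot close such a gap.

\begin{theorem}\label{th:bangs}
Consider Eq.~\eqref{eq:evol} with $\lambda<1$, $T_\fin<1$ and
$2\le\chi_{\max}\le\infty$. Every protocol with at most $N$ bangs and
$R(t_\fin)=T_\fin$ satisfies, for all $0<\delta<1$,
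\begin{equation}\label{eq:N-bound}
 \lambda\,t_\fin\sqrt{T_\fin\left(\frac{b}{1-\lambda}+\delta\right)}
 \ge 2\left(1-\sqrt{T_\fin}\right)
 -N\lambda\left[1+\frac{\ln(1/\delta)}{1-\lambda}\right].
\end{equation}
Let $\beta\to-1$ with $\alpha$, $\kappa$ and $T_\fin$ fixed, and let $N\ge2$ obey
$N\eps|\ln\eps|\to0$. Then
\begin{equation}\label{eq:gap}
 t_*\sim\frac{3\sqrt3}{\lambda}\left(T_\fin^{-1/2}-1\right),\qquad
 t_N\sim\frac{2}{\lambda\sqrt b}\left(T_\fin^{-1/2}-1\right),\qquad
 \frac{t_N}{t_*}\sim\frac{\sqrt{1-\alpha^2}}{3\sqrt3\,\kappa}\;\eps^{-3/2}.
\end{equation}
\end{theorem}

\subsection{Lower bound}

Choose a time interval over which $\rho$ goes from $2$ to $\rho_\fin$ without leaving
$[2,\rho_\fin]$, so that $R\le1$ in it. Put $y=T/R$ and $y_b=b/(1-\lambda)$, and
introduce the collision time by $d\tau=\sqrt T\,dt$. We have
$\dot\rho=\lambda\sqrt y\,(1-y)$.

When $y\ge1$, $\rho$ does not grow. When $y\le y_b+\delta$, it grows at a rate of at
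most $\lambda\sqrt{y_b+\delta}$. In the remaining set of times, which we call $I$, we
use $\sqrt y=\rho\sqrt T/2$ to write $d\rho\le(\lambda\rho_\fin/2)\,d\tau$. Altogether,
\begin{equation}\label{eq:split}
 \rho_\fin-2\le\lambda t_\fin\sqrt{y_b+\delta}+\frac{\lambda\rho_\fin}{2}\int_I d\tau .
\end{equation}

In a window with $\chi=0$,
\begin{equation}
 \frac{dy}{d\tau}=b-y+\lambda y(1-y)\le-(1-\lambda)(y-y_b).
\end{equation}
Such a window contributes at most $\ln(1/\delta)/(1-\lambda)$ to the integral in
Eq.~\eqref{eq:split}. In a heating window, $\dot T\ge\chi_{\max}-1\ge1$ as long as
$T\le1$. Since $T<R\le1$ in $I$, such a window contributes at most $1$. Adding the $N$
contributions and multiplying by $\sqrt{T_\fin}$, we get Eq.~\eqref{eq:N-bound}.

\subsection{Nearly smooth grains}

As $\eps\to0$ at fixed $\alpha$, we have $\lambda\sim4\eps/(1-\alpha^2)$ and
$b\sim4\kappa^2\eps^3/(1-\alpha^2)$, so $G(3)\to1$. For $t<t_J$, free cooling gives
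$\rho\le2+\lambda t$ and $\dot x\ge2G(3)/(2+\lambda t)$. Thus $t_J$ stays bounded and
$R_J\to1$. Equation~\eqref{eq:tstar} then gives the first relation in
Eq.~\eqref{eq:gap}.

The lower bound on $t_N$ is Eq.~\eqref{eq:N-bound} with $\delta=\eps b$. For the upper
bound, consider free cooling followed by a pulse. After $t_J$ we have $3\le x<1/b$, by
Eq.~\eqref{eq:two}, and so $\dot\rho\ge F(1/b)=\lambda\sqrt b\,(1-b)$. Therefore
\begin{equation}
 t_N\le t_J+\frac{\rho_\fin-2}{\lambda\sqrt b\,(1-b)},
\end{equation}
which completes the proof of Theorem~\ref{th:bangs}.

Other choices of $\delta$ give two further consequences. First, in the same limit,
suppose that a bang-bang protocol achieves $t_\fin\le Kt_*$ for a fixed $K\ge1$. With
$\delta=1/(27K^2)$ we find
\begin{equation}
 N\ge\frac{1-\sqrt{T_\fin}-o(1)}{\lambda\,[1+\ln(27K^2)]},
\end{equation}
so the number of bangs must grow at least as $(1+\beta)^{-1}$. Second, let $b=0$ and
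$\lambda\to0$ at fixed $N$. With $\ln(1/\delta)=(1-\sqrt{T_\fin})/(N\lambda)$, the gap
becomes exponential,
\begin{equation}\label{eq:exp-gap}
 \frac{t_\fin}{t_*}\ge\frac{1-o(1)}{3\sqrt3}
 \exp\left(\frac{1-\sqrt{T_\fin}}{2N\lambda}\right).
\end{equation}

These gaps do not rely on the final pulse being instantaneous. Along the reference
trajectory, $\chi\le1$. For a finite $\chi_{\max}\ge2$, leave this trajectory at a time
$s$ and heat with $\chi_{\max}$ until $T=R$. This takes at most one unit of time,
because $\dot T-\dot R\ge1$. The final temperature depends continuously on $s$; it
equals $1$ for $s=0$ and is at most $T_\fin$ for $s=t_*$. Hence the connection can be
made with $\chi\le\chi_{\max}$ in a time not exceeding $t_*+1$.

\section{Beyond the two-temperature approximation}\label{sec:kinetic}

We now return to the Boltzmann-Fokker-Planck equation. We call a distribution symmetric
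if it is invariant under rotations and under the inversion
$(\bm v,\bm z)\to(-\bm v,\bm z)$. A solution is a family of symmetric probability
measures, with all moments locally bounded in time, that satisfies the time-integrated
form of Eq.~\eqref{eq:BFP} between pulses for smooth $\varphi$ with polynomially bounded
derivatives. Solutions exist for every protocol, see Appendix~\ref{app:moments}. What
follows holds for any of them.

Fix $\kappa$ and $0<\lambda<1/\kappa$. Let $\eps\to0$, with $\alpha$ determined by
Eq.~\eqref{eq:params}. Then
\begin{equation}\label{eq:limit}
 1-\alpha=O(\eps),\qquad b=O(\eps^2),\qquad k\eps\to\frac{3\sqrt\pi}{16}\lambda .
\end{equation}
We take symmetric initial states with finite moments, whose fourth moments are bounded
uniformly in $\eps$, and which converge weakly to $M_1(\bm v)M_1(\bm z)$. This product
itself is one example. Any family of stationary solutions with $\chi=1-b$ is another,
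as shown in Appendix~\ref{app:spin}. By scaling, stationary solutions with
$\chi=(1-b)T_\fin^{3/2}$ tend to $M_{T_\fin}(\bm v)M_{T_\fin}(\bm z)$.

\begin{theorem}\label{th:kinetic}
Fix $E,\bar t<\infty$. In the limit~\eqref{eq:limit}, consider protocols on
$[0,\bar t]$, possibly depending on $\eps$, whose energy input $\int\chi\,dt$, pulses
included, is at most $E$. Let $(T,R)$ be the temperatures of a solution with the above
initial states. Let $(\hat T,\hat R)$ solve Eq.~\eqref{eq:evol} with $b=0$, the same
protocol, and initial values $(1,1)$. Then, uniformly in the protocol,
\begin{equation}\label{eq:convergence}
 \sup_{0\le t\le\bar t}\left(|T-\hat T|+|R-\hat R|\right)\to0 .
\end{equation}
Moreover, let $T_\fin<1$, and let $t_*$ be the time of Theorem~\ref{th:optimal} for
$b=0$.
\begin{enumerate}
\item[(i)] If $R(t_\eps)\to T_\fin$, then $\liminf t_\eps\ge t_*$. If in addition
$\lambda<1$ and the protocols have at most $N$ bangs, with $\chi_{\max}\ge2$, then
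$t_\fin=\liminf t_\eps$ obeys Eq.~\eqref{eq:N-bound} with $b=0$.
\item[(ii)] Under the protocol of Theorem~\ref{th:optimal} for $b=0$, the distribution
at time $t_*$ converges weakly to $M_{T_\fin}(\bm v)M_{T_\fin}(\bm z)$.
\end{enumerate}
\end{theorem}

The proof rests on two facts. The first, proved in Appendix~\ref{app:moments}, is that
the fourth moments stay bounded, uniformly in $\eps$ and in the protocol. To state the
second, call a time $t\ge\sqrt\eps$ \emph{quiet} if the energy input during
$[t-\sqrt\eps,t]$ is at most $\eps^{1/4}$. By Markov's inequality, the remaining times
have total measure at most $\sqrt\eps+E\eps^{1/4}$. Appendix~\ref{app:local} shows
that, along any sequence of protocols and quiet times with $\eps\to0$, every weak limit
of the distribution has the form $M_T(\bm v)p(\bm z)$.

The integrands defining $U$ and $W$ grow at most cubically, so the fourth-moment bound
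allows us to pass to such limits in them. It follows that $U-T^{3/2}$ and $W-\sqrt TR$
tend to zero uniformly over quiet times. They are bounded at all times. Consequently,
Eq.~\eqref{eq:exact} reduces to Eq.~\eqref{eq:evol} with $b=0$, up to errors whose
absolute values have a vanishing time integral.

The driving cancels in the equations for $T-\hat T$ and $R-\hat R$. Also,
$\hat T\ge(1+\bar t/2)^{-2}$ and $|T^{1/2}-\hat T^{1/2}|\le|T-\hat T|/\hat T^{1/2}$.
Gronwall's inequality therefore gives Eq.~\eqref{eq:convergence}. Part (i) follows by
applying Theorems~\ref{th:optimal} and \ref{th:bangs} to $(\hat T,\hat R)$, since their
lower bounds are continuous in $T_\fin$.

For part (ii), note that $\chi\le1$ before the final pulse, so the instant just before
it is quiet. At that instant, every weak limit is $M_{\hat T}(\bm v)p(\bm z)$.
Appendix~\ref{app:spin} shows that $p=M_{\hat R}=M_{T_\fin}$. The pulse turns
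$M_{\hat T}(\bm v)$ into $M_{T_\fin}(\bm v)$, which ends the proof.

In particular, the gain is unbounded at the kinetic level too. Given $N$ and a factor
$K$, Eq.~\eqref{eq:exp-gap} provides a value of $\lambda$ with the following property.
For every $E$ and all small enough $\eps$, no protocol with $N$ bangs,
$\chi_{\max}\geq2$ and energy input at most $E$ brings $R$ to $T_\fin$ within a time
$Kt_*$.

\section{Discussion}\label{sec:discussion}

The rule of one bang per variable fails already with two variables, in a standard model
of a heated granular gas. Increasing the number of bangs to any fixed value does not
repair it, not even up to a constant factor. The fastest way to cool may require
leaving the thermostat on, because it sustains the collisions that drain the rotational
energy. The optimal ratio $x=3$ is independent of the material parameters: it only
reflects that the collision rate is proportional to $\sqrt T$. Since this ratio lies
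far from the steady value $x=1$, the effect cannot be seen in linear response.

The same reasoning explains why no such arc appears in Ref.~\cite{prados}. To the
lowest order used there, the scaled kurtosis $A_2$ defines a variable $R=T\sqrt{A_2}$
that pulses do not change. It obeys
\begin{equation}
 \frac{d}{dt}\frac{2}{\sqrt R}=B\,\frac{A_2-1}{A_2^{5/4}},
\end{equation}
with a constant $B>0$, and the right-hand side is largest at $A_2=5$. However, $A_2$
cannot exceed its value in the homogeneous cooling state~\cite{prados,rios}, and the
expressions in Ref.~\cite{prados} give a value below $3$ for both disks and spheres.
For smooth grains, the singular line is thus out of reach.

Our results have definite limits. Theorems~\ref{th:optimal} and \ref{th:bangs} concern
the two-temperature equations, which are an approximation at finite dissipation. In
particular, we have not proved the power law~\eqref{eq:gap} for the Boltzmann equation.
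Theorem~\ref{th:kinetic} uses no closure, but it assumes spatial homogeneity, weak
dissipation and bounded energy input, and it gives no rate of convergence. It would be
interesting to find how non-Gaussian corrections change the minimum cooling time at
fixed inelasticity.

\appendix

\section{Solutions and their moments}\label{app:moments}

\subsection{Existence}

Fix $\eps$ and replace the rate $u$ in Eq.~\eqref{eq:BFP} with $\min(u,L)$. The
collision term is then Lipschitz in total variation. Picard iteration of Duhamel's
formula gives a unique solution, which inherits the symmetry of the initial state.

Let $e=v^2+\kappa\mu^2z^2$ be twice the kinetic energy of a grain. Collisions do not
increase $e+e_*$, and $u\le\sqrt e+\sqrt{e_*}$. For integers $j\ge2$, this implies
\begin{equation}
 u\left[(e')^j+(e_*')^j-e^j-e_*^j\right]
 \le C_j\left(e^{j-1/2}e_*+e\,e_*^{j-1/2}\right).
\end{equation}
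Hence $d\mean{e}/dt\le3\chi$ and
$d\mean{e^j}/dt\le C_j'(\chi+\mean e)(1+\mean{e^j})$, uniformly in $L$. All moments are
thus locally bounded, and averages of test functions are equicontinuous between pulses.
A subsequence converges as $L\to\infty$, and the moment bounds allow us to pass to the
limit in Eq.~\eqref{eq:BFP}.

\subsection{Uniform bound on the fourth moments}

We work in the limit~\eqref{eq:limit}, and $c,C$ denote positive constants independent
of $\eps$ and of the protocol. We write $m_j=\mean{v^j}$, $Y=\mean{z^4}$ and
$S=\mean{uz^4}$.

A rotation-invariant distribution is determined by the law of
$(v,z,\bm v\cdot\bm z)$. The inversion and the map $\bm z\to-\bm z$ act in the same way
on these variables. Symmetric distributions are therefore even in $\bm z$ at fixed
$\bm v$.

Let $\bm\Delta=\bm z'-\bm z$. We have
\begin{equation}
 z'^4-z^4\le4z^2\,\bm z\cdot\bm\Delta+C(z^2\Delta^2+\Delta^4),\qquad
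 \overline{\bm\Delta}=-\frac\eps4\left[3\bm Z-\hat{\bm u}(\hat{\bm u}\cdot\bm Z)\right],
 \qquad \Delta^2\le2\eps u^2+2\eps^2Z^2 .
\end{equation}
In $4z^2\bm z\cdot\overline{\bm\Delta}$, the part linear in $\bm z_*$ averages to zero,
and the rest is at most $-2\eps z^4$. Thus
$\dot Y\le k\eps\,[-2S+C\mean{u^3z^2}+C\eps(S+m_5)]$. Since
$\mean{u^3z^2}\le C\sqrt{S\,m_5}$, for small $\eps$ we get
\begin{equation}\label{eq:Y}
 \dot Y\le-cS+Cm_5 .
\end{equation}

Next, let $\bm v^0=\bm v-(\bm n\cdot\bm u)\bm n$ and
$\bm v_*^0=\bm v_*+(\bm n\cdot\bm u)\bm n$ be the outcome of a smooth elastic
collision. The direction of $\bm v^0-\bm v_*^0$ is uniformly distributed, which gives
the Povzner inequality~\cite{bobylev}
\begin{equation}
 \overline{(v^0)^4+(v_*^0)^4}\le\tfrac23\,(v^2+v_*^2)^2 .
\end{equation}
The average of $u$ over $\bm v_*$ is at least $v$, and $u\le v+v_*$. Therefore
\begin{equation}
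 \mean{u\,\overline{(v^0)^4-v^4}}\le-\tfrac13m_5+\tfrac43m_2m_3
 \le-\tfrac14m_5+CT^{5/2}.
\end{equation}
Moreover, $|\bm v'-\bm v^0|\le C\eps(u+\sqrt\eps Z)$, and Young's inequality gives
$|v'^4-(v^0)^4|\le C\eps(v+v_*)^4+C\eps^3Z^4$. For small $\eps$, it follows that
\begin{equation}\label{eq:m4}
 \dot m_4\le30\chi T-\frac c\eps\,m_5+\frac C\eps\,T^{5/2}+C\eps^2S .
\end{equation}
Combining Eqs.~\eqref{eq:Y} and \eqref{eq:m4} with a large enough constant $K_0$, we
obtain
\begin{equation}\label{eq:combined}
 \frac{d}{dt}\left(Y+K_0\eps\,m_4\right)\le-c\,(S+m_5)+C\left(\chi T+T^{5/2}\right).
\end{equation}
A pulse of strength $w$ leaves $Y$ unchanged and raises $m_4$ by at most $30w$ times
the temperature after it.

By Eq.~\eqref{eq:exact}, $d(T+bR/\lambda)/dt\le\chi$. Hence $T$ is bounded when the
energy input is. Equation~\eqref{eq:combined} then bounds $Y$ and $\int S\,dt$ on
$[0,\bar t]$. Finally, $m_5\ge m_4^{5/4}$, so the terms of order $1/\eps$ in
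Eq.~\eqref{eq:m4} have a negative sum whenever $m_4$ exceeds a constant. The other
terms have bounded time integrals, so $m_4$ is bounded too.

\section{Local equilibrium at quiet times}\label{app:local}

Let $t_\eps$ be quiet times, and consider the distributions at the times $t_\eps+s/k$,
for $-k\sqrt\eps\le s\le0$. This interval exhausts $(-\infty,0]$ as $\eps\to0$. The
average of a smooth, compactly supported $\varphi$ is uniformly Lipschitz in $s$, apart
from a contribution $O(\eps^{1/4})$ of the thermostat. Along a subsequence, the
distributions thus converge weakly for every $s\le0$. The limit has bounded fourth
moments and, by Eq.~\eqref{eq:collision}, it satisfies
\begin{equation}\label{eq:fast}
 \frac{d}{ds}\mean\varphi
 =\mean{u\;\overline{\varphi(\bm v^0,\bm z)-\varphi(\bm v,\bm z)}},\qquad s\le0 .
\end{equation}

The velocity marginal solves the Boltzmann equation for elastic hard spheres, with zero
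mean and a constant temperature $T$. If $T=0$, the distribution is already a product,
with $M_0$ the Dirac mass. For $T>0$ we use a theorem of Lu and Mouhot~\cite{lumouhot}.
It states that a measure solution of this equation that conserves mass, momentum and
energy is, after a time $s$, within $Ce^{-cs}$ of its Maxwellian in total variation. The
constants depend only on the conserved quantities. Starting from arbitrarily negative
times, we conclude that the velocity marginal equals $M_T$ for all $s\le0$.

It remains to prove that $\bm v$ and $\bm z$ are independent. Let $\psi(\bm z)$ be
smooth and compactly supported, and let $g_s(\bm v)$ be its conditional average given
$\bm v$. Define
\begin{equation}
 \mathcal Lg(\bm v)=\int d\bm v_*\,M_T(\bm v_*)\,u\;\overline{g(\bm v^0)-g(\bm v)} .
\end{equation}
By detailed balance, $\mathcal L$ is symmetric for the scalar product $(\cdot,\cdot)$
with weight $M_T$, and
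\begin{equation}\label{eq:dirichlet}
 (g,\mathcal Lg)=-\tfrac12\mean{u\;\overline{[g(\bm v^0)-g(\bm v)]^2}} .
\end{equation}
Equation~\eqref{eq:fast} therefore gives $\partial_sg_s=\mathcal Lg_s$.

The function $g_s$ is bounded, and $\mathcal L$ raises polynomial growth by at most one
power. We may thus differentiate $D(s)=(g_s,g_s)$ twice:
\begin{equation}
 D'=2(g_s,\mathcal Lg_s)\le0,\qquad D''=4(\mathcal Lg_s,\mathcal Lg_s)\ge0 .
\end{equation}
A convex, non-increasing function that is bounded on $(-\infty,0]$ is constant. By
Eq.~\eqref{eq:dirichlet}, $g_s(\bm v^0)=g_s(\bm v)$ almost surely. Given $\bm v$, the
velocity $\bm v^0$ has a density that is positive almost everywhere, so $g_s$ is
constant. As $\psi$ is arbitrary, the limit at $s=0$ is a product
$M_T(\bm v)p(\bm z)$.

\section{Spin distribution and stationary solutions}\label{app:spin}

Let $P(\bm l,t)=\mean{e^{i\bm l\cdot\bm z}}$. We expand Eq.~\eqref{eq:BFP} to second
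order in $\bm\Delta$ and bound the remainder with the fourth moments. Uniformly for
bounded $\bm l$,
\begin{equation}
 \partial_tP=-\frac{3\sqrt\pi\lambda}{16}
 \mean{u\,e^{i\bm l\cdot\bm z}\;
 \overline{i\bm l\cdot\bm Z_\perp+\tfrac12[\bm l\cdot(\bm n\times\bm u)]^2}}
 +O(\sqrt\eps).
\end{equation}
The integrand grows at most cubically. At quiet times we can thus evaluate it, up to a
vanishing error, on a product $M_T(\bm v)p(\bm z)$. Using $\mean u=4\sqrt{T/\pi}$ and
$\mean{u^3}=32T^{3/2}/\sqrt\pi$, we obtain
\begin{equation}\label{eq:OU}
 \partial_tP=-\frac\lambda2\sqrt T\left(\bm l\cdot\nabla_{\bm l}P+Tl^2P\right)+o(1).
\end{equation}
At all other times the error is bounded, and these times have vanishing measure.

By Eq.~\eqref{eq:convergence}, we may replace $T$ with $\hat T$ in Eq.~\eqref{eq:OU}.
Without the error term, the resulting equation is solved by $\exp(-\hat Rl^2/2)$. Its
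characteristics approach the origin when followed backwards in time, and its
zeroth-order term is a damping. Integrating the difference of the two functions along
the characteristics, we find that $P-\exp(-\hat Rl^2/2)\to0$ for bounded $\bm l$. Hence
the spin distribution approaches $M_{\hat R}$.

Finally, consider stationary solutions with $\chi=1-b$. Equation~\eqref{eq:exact} gives
$U=W=1$. Since $m_3\le\mean{u^3}\le8m_3$, we have $c\le m_3\le C$ and $T\le C$.
Equation~\eqref{eq:combined} then gives $S+m_5\le C$, and so $m_1\ge m_3^2/m_5\ge c$. By
the symmetry $\bm v_*\to-\bm v_*$, the average of $u$ over $\bm v_*$ is at least $m_1$.
Thus $Y\le S/m_1\le C$, and the fourth moments are uniformly bounded.

For these solutions all times $t\ge\sqrt\eps$ are quiet, so Appendix~\ref{app:local}
applies. Together with $U=W=1$, it shows that every weak limit is
$M_1(\bm v)p(\bm z)$. By Eq.~\eqref{eq:OU}, the characteristic function of $p$ obeys
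$\bm l\cdot\nabla_{\bm l}P=-l^2P$, and therefore $p=M_1$.

\end{document}
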